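# Global Search Times of the (1+1)-EA with Spherical and Nonspherical Heavy-Tailed Mutations on the Rastrigin Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed mutations owe their popularity to the belief that they help on multimodal problems. Here their benefit is determined for the (1+1)-EA on the $\ell$-dimensional Rastrigin function, with a uniformly random starting point and an arbitrary, even omniscient, control of a scalar step size. If the components of the mutation vector are independent Student variables with $\alpha$ degrees of freedom, the best attainable time for reaching the basin of the global minimum is $\ell^{\max\{1,\alpha/2\}+o(1)}$. Independent Cauchy components need only $O(\ell\log^2\ell)$ iterations. For the spherical versions of the same distributions, and for Gaussian mutations, the best attainable time is $\exp(\ell^{1+o(1)})$. Independent Laplace or logistic components need superpolynomial time. The lower bounds rest on a representation of the successful mutations as a diffusion whose components share a common temperature.

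## 1 Introduction

Cauchy mutations were introduced into evolutionary algorithms (EAs) in the hope that occasional long jumps would prevent convergence to nonglobal minima [2]. Rudolph [1] stressed that two multivariate Cauchy distributions must be kept apart, the spherical one and the one with independent components. He compared their local convergence rates and suggested that the slower convergence of the nonspherical version might be an advantage on multimodal problems. Whether either version actually finds global minima faster was left open.

The evidence gathered since then is mostly experimental [2, 4]. The closest work is that of Hansen, Gemperle, Auger, and Koumoutsakos [3]. From one-step success probabilities and experiments they concluded that nonspherical Cauchy mutations perform very well on the Rastrigin function, whereas spherical ones behave like Gaussian mutations. That mutations of single components can solve separable problems quickly was recognized in [5, 6]. The rigorous lower bounds of Jägersküpper [7] for isotropic mutations allow arbitrary step size control, but they concern unimodal functions and are polynomial in the dimension. The analysis of the Rastrigin function in [8] treats recombinative strategies by progress rate approximations. No proof seems to have been published that separates the two Cauchy distributions over a complete run.

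A one-step estimate suffices for a lower bound only if the EA starts in a local minimum. From a random start the situation is different. Elitist selection does not prevent a component from climbing a barrier, because the other components can pay for the climb. A clever step size control might exploit this effect without any long jump. A lower bound must therefore follow the whole trajectory under every control.

This is done here, with the results shown in Table 1. Each lower bound holds for every control and each upper bound for an explicit one, with probability tending to one.

| Mutation vector | Optimal number of iterations |
|---|---|
| independent Student, $\alpha\le2$ (Cauchy: $\alpha=1$) | $\ell^{1+o(1)}$ |
| independent Student, $\alpha>2$ | $\ell^{\alpha/2+o(1)}$ |
| independent Laplace or logistic | superpolynomial |
| spherical Cauchy, spherical Student, Gaussian | $\exp(\ell^{1+o(1)})$ |

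Table 1: Time needed by the (1+1)-EA to reach the global basin of the Rastrigin function from a random start.

The method is related to Langevin limits of the Metropolis algorithm [9], although the present algorithm is irreversible and has no prescribed temperature. The ratio of energy gap to barrier height that appears in Theorem 1 is familiar from simulated annealing [10, 11], and the same barrier governs Langevin dynamics on this function [12].

Section 2 represents the successful mutations as a diffusion. Spherical mutations are treated in Section 3 and nonspherical ones in Section 4. Section 5 concludes.

## 2 Successful Mutations as a Diffusion

### 2.1 Problem and Algorithm

The Rastrigin function on $\mathbb R^\ell$ is $f(x)=\sum_i g(x_i)$ with $g(u)=u^2+10(1-\cos2\pi u)$. With $K=2+40\pi^2$ one has

$$u^2\le g\le Ku^2/2,\qquad |g''|\le K,\qquad g'^2\le2Kg,\qquad g''\ge K-4\pi^2g. \tag{1}$$

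The critical points of $g$ are nondegenerate: $g'=g''=0$ would require both $\cos2\pi u=-1/(20\pi^2)$ and $|u|=31.4155\ldots$, which is impossible. Hence the set $\{|g'|\le y\}$ has length $O(y)$, uniformly in $y>0$.

The first positive critical points are a maximum $u_1\approx0.503$ and a minimum $u_2\approx0.995$. Put

$$H=g(u_1)\approx20.251,\qquad \Delta=g(u_2)\approx0.995,\qquad B=H-\Delta\approx19.256 .$$

Let $D(x)$ be the number of components with $|x_i|\ge u_1$. The *global basin* is $\{D=0\}$. Notice that $f\ge\Delta\cdot D$.

**Definition 1**
The (1+1)-EA draws $\theta_0$ uniformly from $[-5.12,5.12]^\ell$. In iteration $k$, also called a *trial*, it replaces the parent $\theta_k$ by $\theta_k+\eta_kZ$ if this decreases $f$. Here $Z$ is a fresh copy of the mutation vector. A *step size control* is any randomized rule that chooses $\eta_k>0$ before $Z$ is drawn. It may use the entire past, including $\theta_k$. □

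Thus $\|\theta_k\|^2\le f(\theta_k)\le47\ell$. In the sequel $\ell$ is large, and $c,C$ denote positive constants that depend neither on $\ell$ nor on the control. "With high probability" (w.h.p.) means with probability tending to one, uniformly over all controls.

Throughout this section $Z_i=\sqrt{v_i}\,N_i$, where $N$ is a standard Gaussian vector independent of $v$. The first $T$ trials are considered in two cases.

- **Case S.** Here $v_i=1$ and $T=\lfloor\exp(\ell^a)\rfloor$ with $0<a<1$. Put $L=2\ell^a$, $\bar v=1$, and $d=1$.
- **Case I.** Here the $v_i>0$ are i.i.d. with $\mathsf Ev_i=1$ and $\mathsf Ev_i^p<\infty$ for some $p>1$, and $T=\lfloor\ell^q\rfloor$ with $0<q<p$. Put $L=\log^2\ell$, $\bar v=\ell^{1-c_1}$, and $d=\min\{1,2p-2\}$, where $c_1\in(0,1/2)$ satisfies $(1-c_1)p\ge q+c_1$.

In both cases $Te^{-L}\to0$ and $L\bar v/\ell\le\ell^{-c}$. Let $\delta=\ell^{-c_2}$ with a sufficiently small constant $c_2>0$. A component of a trial is called *light* if $v_i\le\ell^{1/4}$, *exceptional* if $v_i>\bar v$, and *heavy* otherwise. In Case S all components are light.

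The offspring of a parent $x$ is regarded as the endpoint of the path $X_i(r)=x_i+\sqrt{2v_i}\,\tilde W_i(r)$, $0\le r\le\eta^2/2$, where $\tilde W$ is a standard Brownian motion. Let $z_i=\max_r|X_i(r)-x_i|$.

**Lemma 1**
Fix $\eta_0>0$. W.h.p. the sum of $1+g(x_i)$ over all exceptional components of all trials is at most $\ell^{1-c_1/2}$, and every trial has the following properties.

(a) More than $\ell/2+1$ of the $v_i$ lie in $[1/C,C]$. The heavy $v_i$ sum to at most $\delta^5\ell$.

(b) Let $I$ be $\{i:\cos2\pi x_i<0\}$ or the set of $i$ with $x_i$ in some interval. The light $v_i$ with $i\in I$ sum to $|I|+O(\delta\ell)$.

(c) $\sum_i(1+v_i1_{\{i\text{ light}\}})\min\{1,z_i\}\le C\ell(\eta^d+\delta)$. In Case S also $\sum_iz_i^2\le C\ell\eta^2$.

(d) If $\eta>\eta_0$, at least $c(\eta_0)\,\ell$ components of the offspring have modulus at least $u_2$.

Proof: Since $v$ is independent of the parent, the first sum has mean at most $48\ell\,T\,\mathsf P\{v_1>\bar v\}\le C\ell^{1-c_1}$.

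Given the past and $\eta$, the other claims concern $O(\ell^2)$ sums of independent variables. The heavy $v_i$ are bounded by $\bar v$, and their sum has mean at most $C\ell^{1-(p-1)/4}$. The terms of the first sum in (c) have mean $O(\eta^d)$, because $\mathsf Ev_i^{1+d/2}<\infty$. The bounds of Chernoff and Hoeffding give a failure probability per trial of at most $\exp(-\ell^c)$ in Case I and $\exp(-c\delta^2\ell)$ in Case S. Both are $o(1/T)$. □

### 2.2 The Drift Caused by Selection

The first ingredient is a density bound that remains useful far out in the tail.

**Lemma 2**
Let $S=\sum_jg(Y_j)$ with $Y_j=x_j+\sigma_jN_j$, where the sum has between $\ell/2$ and $\ell$ terms and $\sigma/C\le\sigma_j\le C\sigma$. The distribution function $F$ of $S$, or of $S$ plus any independent variable, satisfies

$$F'\le\varepsilon_0\,\sigma^{-2}(F+e^{-L}),\qquad\varepsilon_0=C\sqrt{L/\ell}.$$

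Proof: The inequality is preserved by convolution, so it suffices to treat $S$. Put

$$G=\|\nabla_NS\|^2=\sum\sigma_j^2g'(Y_j)^2,\qquad \bar G=\sum\sigma_j^2g'(x_j)^2+\ell\sigma^4 .$$

Gaussian integration by parts with the vector field $\nabla_NS/G$ gives $F'(y)=\mathsf E[\Theta;S\le y]$, where

$$\Theta=\frac{\Xi}{G}-\frac{2\sum\sigma_j^4g''(Y_j)g'(Y_j)^2}{G^2},\qquad \Xi=\sum\big(\sigma_j^2g''(Y_j)-\sigma_jg'(Y_j)N_j\big).$$

In particular $|\Theta|\le(|\Xi|+C\sigma^2)/G$.

The variable $\Xi$ is the sum of the Gaussian variable $-\sum\sigma_jg'(x_j)N_j$ and of independent centered terms bounded by $C\sigma^2(1+N_j^2)$. Hence $\|\Xi\|_4\le C\bar G^{1/2}$, and $|\Xi|\le C(L\bar G)^{1/2}$ except with probability $e^{-3L}$.

Next, $\mathsf P\{|g'(Y_j)|\le y\sigma\}\le Cy$. A Chernoff bound yields $\mathsf P\{G\le y\ell\sigma^4\}\le(Cy)^{\ell/4}$. Since $g'$ is Lipschitz continuous, $\bar G/G\le C+C(\ell+\|N\|^2)\sigma^4/G$. Therefore $\|\bar G/G\|_4\le C$, and $\bar G/G\le C$ except with probability $e^{-c\ell}$.

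With $\lambda=C(L/\bar G)^{1/2}\le\varepsilon_0\sigma^{-2}$ it follows that $\|\Theta\|_2\le\lambda$ and $\mathsf P\{|\Theta|>\lambda\}\le e^{-2L}$. The Cauchy–Schwarz inequality gives $F'\le\lambda F+\lambda e^{-L}$. □

Now join the paths of the successful trials to one continuous path $X(r)$. The part belonging to one trial is a *piece*, and the times at which pieces begin or end are *nodes*. The parents of the EA are exactly the values of $X$ at the nodes.

At the beginning of a piece reveal all earlier trials, $\eta$, $v$, and the fact that the trial succeeds. Let $P(r,x)$ be the success probability of the unconditioned path, given that it is at $x$ at time $r$. Doob's $h$-transform [13] shows that

$$dX_i=-v_i\,b_i\,dr+\sqrt{2v_i}\,dW_i,\qquad b_i=-2\,\partial_i\log P, \tag{2}$$

where $W$ is a standard Brownian motion in this filtration. It is continued independently after the last piece. Write the time remaining in the current piece as $\sigma^2/2$.

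**Lemma 3**
There is an adapted process $\beta(r)\ge0$, common to all components, such that w.h.p. at all times

$$|b_i-\beta g'(X_i)|\le\begin{cases}\delta\big(\beta|g'(X_i)|+\sqrt\beta\big)&\text{if $i$ is light,}\\ \delta\beta+e^{-L}/\sigma&\text{if $i$ is heavy and }\eta\sqrt{v_i}\le\delta^2.\end{cases}$$

Proof: Along an unconditioned path $P$ is a martingale. The probability that it falls below $e^{-L}$ and the trial nevertheless succeeds is at most $e^{-L}$. So one may assume $P\ge e^{-L}$ on all pieces.

Let $x$ be the current position, $y$ the parent's function value, and $\sigma_j=\sigma\sqrt{v_j}$. Let $F_i$ be the distribution function of $\sum_{j\ne i}g(x_j+\sigma_jN_j)$ and $\phi_i$ the density of $\sigma_iN_i$. Differentiation of $P=\int\phi_i(z)F_i(y-g(x_i+z))\,dz$ gives

$$b_i=\int g'(x_i+z)\,\nu_i(dz),\qquad \nu_i(dz)=2P^{-1}\phi_i(z)\,F_i'(y-g(x_i+z))\,dz .$$

The total mass of $\nu_i$ is $\beta:=2\,\partial_y\log P$, which does not depend on $i$. Thus $|b_i-\beta g'(x_i)|\le K\int|z|\,d\nu_i$.

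Let $i$ be light, so that $\varepsilon_i:=v_i\varepsilon_0\le\ell^{-c}$. The function

$$Q(z)=P^{-1}\phi_i(z)\,[F_i(y-g(x_i+z))+e^{-L}]$$

has integral at most 2. By Lemma 2, $\nu_i$ has density at most $2\varepsilon_i\sigma_i^{-2}Q$, and

$$|(\log Q)'+z/\sigma_i^2|\le\varepsilon_i\sigma_i^{-2}(|g'(x_i)|+K|z|).$$

For $z\ge z_*:=2\varepsilon_i|g'(x_i)|$ this implies $(z-z_*)Q\le-2\sigma_i^2Q'$, and symmetrically for $z\le-z_*$. Integration by parts yields $\int(|z|-z_*)_+^2Q\le4\sigma_i^2$, so that $\int(|z|-z_*)_+^2\,d\nu_i\le8\varepsilon_i$. Consequently $\int|z|\,d\nu_i\le z_*\beta+\sqrt{8\varepsilon_i\beta}$, which is the first claim.

For the second claim split the integral at $|z|=\sigma_i\sqrt{8L}$ and use $F_i'\le2\sigma^{-2}$ on the outer part. □

### 2.3 Averages over the Components

Write $\langle\varphi\rangle_r=\ell^{-1}\sum_i\varphi(X_i(r))$ and $U(s,t)=\int_s^t\beta\,dr$. Let $\varphi'$ vanish outside a fixed compact set, and let $\|\varphi\|$ be the $C^3$ norm. Consider an interval $[s,t]$ whose pieces have $\eta\le\eta_*\le1$, and put $\zeta=\eta_*^d+\delta$. When Itô's formula is applied to $\langle\varphi\rangle$, the following estimates are available.

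1. Call the components covered by Lemma 3 *regular*. By Lemma 1(a) a piece has at most $\delta\ell\eta^2$ irregular heavy components, and there are at most $\delta\ell$ exceptional ones in the whole run. Irregular components therefore change $\langle\varphi\rangle$ by $O(\delta\|\varphi\|(1+t-s))$.
2. The martingale term of the regular components has quadratic variation at most $C\|\varphi\|^2(t-s)/\ell$. Started at a given node, it is $O(\delta\|\varphi\|(1+t-s))$ for all $t$, except with probability $2e^{-c\delta^2\ell}$. A union bound covers all nodes and the finitely many test functions used below.
3. On compact sets the regular components satisfy $b_i=\beta\,(g'(X_i)+O(\delta))+O(\delta)$, apart from the term $e^{-L}/\sigma$. The total contribution of that term is $O(Te^{-L}\|\varphi\|)$.
4. By Lemma 1(a)–(c), the sum $\ell^{-1}\sum v_i\tilde\varphi(X_i)$ over regular components equals $\langle\tilde\varphi\rangle+O(\zeta\|\tilde\varphi\|_{C^1})$ whenever $\tilde\varphi'$ vanishes outside a fixed compact set. At the beginning of a piece $\zeta$ may be replaced by $\delta$.

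The first three remarks also apply if $\varphi$ depends on $i$ and, in an adapted and absolutely continuous way, on time. Together they give

$$\langle\varphi\rangle_t-\langle\varphi\rangle_s=\int_s^t\langle\varphi''-\beta g'\varphi'\rangle\,dr+O\big(\zeta\|\varphi\|\,(1+t-s+U(s,t))\big). \tag{3}$$

Thus $\beta$ acts as an inverse temperature. All further statements of this section hold w.h.p., simultaneously for all times concerned. Since $U$ may be huge, an estimate whose error does not involve $U$ is needed as well.

**Lemma 4**
Let $\varphi$ be a fixed smooth, nondecreasing, and eventually constant function of $g$. On intervals as above,

$$\langle\varphi\rangle_t-\langle\varphi\rangle_s\le\int_s^t\langle\varphi''\rangle\,dr+C\zeta(1+t-s).$$

Proof: Fix the past and $\eta$, and let $Y$ be the offspring. The variables $g(Y_i)$ are independent, and success is a decreasing event in them. Harris' inequality [14] states that increasing functions of independent variables are nonnegatively correlated. Hence conditioning on success can only lower the mean of $\exp(\delta\sum_i[\varphi(Y_i)-\varphi(x_i)])$.

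By Taylor's formula and $\mathsf E|Z_i|^{2+d}<\infty$, the unconditioned mean is at most

$$\exp\big(\tfrac12\delta\ell\eta^2(\langle\varphi''\rangle+C\eta^d+C\delta)\big).$$

The product of the quotients of these two exponentials over the successful trials is therefore a supermartingale. Started at any trial, it exceeds $e^{\delta^2\ell}$ with probability at most $e^{-\delta^2\ell}$. This proves the claim for nodes, and Lemma 1(c) extends it to all times. □

Fix such a function $\psi\le g$ with $\psi=g$ on $\{g\le H\}$. A piece is *cold* if its parent has $\langle\psi\rangle\le1/100$. The next lemma shows that even an enormous number of trials buys only little diffusion time.

**Lemma 5**
Every cold piece has $\eta^d\le\delta$, and the cold pieces have total duration at most $L\log\ell$.

Proof: Consider a trial whose parent $x$ has $\langle\psi\rangle\le1/100$. Condition on $v$ and on the exceptional components of the offspring. Let $y_*$ be the sum of $g(x_i)$ over these components. Trials with $\ell\eta^2\le4y_*$ have $\sum\eta^2\le4\ell^{-c_1/2}$ by Lemma 1. So assume $\ell\eta^2>4y_*$. As before, the conditional success probability may be assumed to be at least $e^{-L}$.

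Let $\sigma_i=\eta\sqrt{v_i}$. The remaining components change $f$ by $\gamma\cdot N+R$, where $\gamma_i=\sigma_ig'(x_i)$ and $R$ is the Taylor remainder. At most $\ell/1000$ components have $\cos2\pi x_i<0$. Hence, by Lemma 1(a) and (b),

$$\mathsf ER=\sum\big[\sigma_i^2+10\cos(2\pi x_i)(1-e^{-2\pi^2\sigma_i^2})\big]\ge\tfrac34\ell\eta^2 .$$

Bernstein's inequality gives $R\ge\ell\eta^2/2$ and $\sum v_iN_i^2\le3\ell$, except with probability $2e^{-c\ell/\bar v}\le e^{-3L}$. Success then requires $\gamma\cdot N<-\ell\eta^2/4$, which forces

$$\|\gamma\|\ge c\,\ell\eta^2/\sqrt L .$$

On the other hand $\|\gamma\|\le C\eta\sqrt{\ell\bar v}$. Thus $\eta\le C\sqrt{L\bar v/\ell}$, and the first claim follows.

Let $\hat\gamma=\gamma/\|\gamma\|$. At least half of the success probability is carried by vectors $N$ with $|\hat\gamma\cdot N|\le3\sqrt L$ and $\sum v_iN_i^2\le3\ell$. Shift these vectors by $-\hat\gamma/\sqrt L$. Their Gaussian density shrinks by at most a factor $e^4$. Along the shift $f$ decreases with slope at least $\|\gamma\|-C\eta^2\sqrt{\ell\bar v}\ge\|\gamma\|/2$.

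The expected improvement given success is therefore at least $c\,\ell\eta^2/L$. All improvements together are at most $47\ell$. So the expected duration of these pieces is $O(L)$, and Markov's inequality completes the proof. □

### 2.4 High Energy Implies Many Misplaced Components

Fix $\rho\in(0,0.1]$ and call component $i$ *deep* if $|X_i|\ge u_2-\rho$. Let $m$ be the even function that vanishes on $[0,u_2-\rho]$, equals one on $[u_2-\rho/2,\infty)$, and in between has a derivative proportional to $[(u-u_2+\rho)(u_2-\rho/2-u)]^{100}$. Put $M=\langle m\rangle$. At least $\ell M$ components are deep. Since $m$ is convex where $m\le1/2$, one has $m''\ge-C_1m$ for some constant $C_1\ge1$.

**Lemma 6**
For nodes $s<t$ one has $M_t\ge c\,e^{-C(t-s)}M_s-C\delta(1+t-s)$. For consecutive nodes $M_t\ge cM_s-C\delta$.

Proof: After a piece with $\eta^2>1/C_1$ one has $M\ge c$ by Lemma 1(d). Hence it suffices to treat pieces of duration $h\le1/(2C_1)$.

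On such a piece, parametrized by $r\in[0,h]$, use the test functions $e^{-C_1v_i(h-r)}m(X_i)$. Where $m'\neq0$, the function $g'$ has the opposite sign and is bounded away from zero. So the drift of the average is at least $-C\delta$. By remark 4 its initial value is at least $(1-C_1h)M-C\delta h$, up to irregular components.

Each piece thus multiplies $M$ by at least $1-C_1h$, up to errors whose partial sums are $O(\delta(1+t-s))$. Summation by parts gives the claim. □

Two elementary facts about a bounded function $Q\ge0$ on $[s,t]$ will be used twice. First, suppose that $Q_{r'}-Q_r\le\int_r^{r'}(h-cQ)+\varepsilon(1+r'-r)$ for all $r<r'$, where $h\ge0$ is a function. Then Gronwall's argument gives

$$Q_t\le e^{-c(t-s)}Q_s+\int_s^te^{-c(t-r)}h_r\,dr+C\varepsilon. \tag{4}$$

Second, suppose that $Q$ rises by at most $C\tau$ within any time $\tau\le1$. Its oscillation on a cell $[r,r+\tau]$ is then at most $Q_r-Q_{r+\tau}+2C\tau$. Summation over consecutive cells gives

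$$\sum_{\text{cells}}\tau\min_{\text{cell}}Q\ \ge\ \int_s^tQ\,dr-C\tau(1+t-s). \tag{5}$$

The same holds for a difference of two such functions.

**Lemma 7**
Let $E_*=(\log\ell)^{-1/10}$. Every node $t$ with $\langle\psi\rangle_t\ge E_*$ has $M_t\ge\ell^{-o(1)}$.

Proof: Let $E>0$ be small and $\mu=\exp(-E^{-7})$. The main step is the following claim, in whose proof the constants do not depend on $E$.

*If $\langle\psi\rangle_t\ge E$, $t\ge1/E$, and $\zeta\le\mu^2$ on $[t-1/E,t]$, then $M>\mu$ somewhere in this interval.*

Suppose that $M\le\mu$ throughout. Choose $\chi$ as in Lemma 4 with $\chi=0$ on $\{g\le1/2\}$, $\chi<g$ on $\{0<g<H\}$, and $\chi=\psi$ on $\{g\ge H\}$. Put $\vartheta=\psi-\chi\ge0$. In $[-u_2,u_2]$ the function $\vartheta$ vanishes only at $0$ and $\pm u_1$, and $\chi''(\pm u_1)<0$. Therefore

$$\chi''+c\chi\le C\vartheta+Cm,\qquad \vartheta\le Cg'\psi'+Cm. \tag{6}$$

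The integral of $\langle\vartheta\rangle$ over the interval is at least $cE^2$. Indeed, if it is below $E^2$, then Lemma 4, (6), and (4) give $\langle\chi\rangle\le E/4$ on $[t-1,t]$. Lemma 4 also gives $\langle\psi\rangle\ge E/2$ on $[t-cE,t]$, so that $\langle\vartheta\rangle\ge E/4$ there.

Apply (5) to $\langle\vartheta\rangle$, with $\tau$ a small multiple of $E^3$. It yields a cell on which $\langle\vartheta\rangle\ge cE^3$ throughout. By (6) also $\langle g'\psi'\rangle\ge cE^3$ there. Equation (3) for $\psi$ shows that $U\le CE^{-3}$ on this cell.

Now take $\lambda=C_2E^{-6}$ and an even function $\varphi\ge1$ that equals $\cosh\lambda u$ for $|u|\le u_2$ and is constant for $|u|\ge2$, with $|\varphi'|\le\lambda\varphi$ and $\|\varphi\|\le e^{C\lambda}$. Then $\varphi''\ge\lambda^2\varphi-e^{C\lambda}m$, and $e^{C\lambda}\mu$ is negligible for small $E$. By (3), on the cell $\langle\varphi\rangle$ is within $1/2$ of an absolutely continuous function whose logarithmic derivative is at least $\lambda^2/3-C\lambda\beta$. Hence

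$$\lambda^2\tau/3-C\lambda E^{-3}\le C\lambda .$$

This is false if $C_2$ is large, and the claim is proved.

Apply the claim first with a small constant $E=E_1\le1/100$ and a node $t$ with $\langle\psi\rangle_t\ge E_1$. If $t<1/E_1$, use $M_0\ge c$ instead. If the condition on $\zeta$ fails, some piece in the interval has $\eta\ge c$, and Lemma 1(d) applies. In each case, using Lemma 1(c) to pass to a node, $M\ge c$ at a node at most $1/E_1$ before $t$. Lemma 6 gives $M_t\ge c$.

Finally let $E=E_*$. If $t<1/E_*$, use $M_0\ge c$. If a piece meeting $[t-1/E_*,t]$ is not cold, then $M\ge c$ at its beginning and hence at its end. Otherwise $\zeta\le2\delta$ by Lemma 5, and the claim applies. In each case Lemma 6 completes the proof. □

**Corollary 1**
For every node $t$ there is a node $s\le t$ with $M_s\ge\ell^{-o(1)}$ and the following properties. All pieces in $[s,t]$ are cold, $\langle\psi\rangle\le2E_*$ on them, and

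$$U(r,r')\ge c\,(r'-r)/E_*-C\qquad(s\le r<r'\le t). \tag{7}$$

Proof: Take the last node up to $t$ with $\langle\psi\rangle\ge E_*$; the node $0$ qualifies. Let $s$ be this node if it equals $t$, and the next node otherwise. Lemmas 6 and 7 bound $M_s$. Inequality (7) follows from (3), since $\psi''\ge K-C\psi$ and $g'\psi'\le C\psi$. □

## 3 Search Times Under Spherically Symmetric Mutations

A vector $Z=R\,N$, with a positive scalar $R$ independent of $N$, is called a *spherical Gaussian mixture*. This class contains the Gaussian, spherical Student, and spherical Cauchy distributions.

**Theorem 1**
Let $Z$ be a spherical Gaussian mixture, $0<a<1$, and $\varepsilon>0$. Under every step size control, w.h.p.

$$D(\theta_k)\ge\ell^{\,1-a\Delta/B-\varepsilon}\qquad\text{for all }k\le\exp(\ell^a).$$

In particular, more than $\ell^{0.94}$ components lie outside the central well throughout these iterations. □

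The factor $R$ can be made part of the control, so only Case S has to be considered. Fix a small $\xi>0$. The constants $\rho$, $l$, $\omega$, $e_0$ below are chosen in this order, each sufficiently small.

### 3.1 The Temperature

Put $e(r)=\langle g\rangle_r$. By Lemmas 1(c) and 5, $e$ varies by $O(\delta)$ within a cold piece. Suppose that $\varphi'=w\,g'$ with bounded $w\ge0$, and that $|\varphi''|\le C(1+|u|)$. The first estimate of Lemma 3 sharpens (3) on cold intervals to

$$\langle\varphi\rangle_t-\langle\varphi\rangle_s=\int_s^t\langle\varphi''\rangle\,dr-(1+O(\delta))\int_s^t\beta\,\langle wg'^2\rangle\,dr+O(\delta(1+t-s)). \tag{8}$$

Here $|g'|\sqrt\beta\le\beta g'^2+1$ was used. The martingale term is bounded as in remark 2, because $\langle\varphi'^2\rangle\le C$.

Let $s_0$ be the first node with $e\le e_0$. All later pieces are cold, so they last at most $2\ell^a\log\ell$ in total. Put $e_j=e_0(1-\omega)^j$ and $\beta_j=1/(2e_j)$. Let $J=O(\log\log\ell)$ be the first index with $\beta_J\ge\log\ell$. The *stage* of a time $r\ge s_0$ is the largest $j\le J$ for which the current parent has $f/\ell\le e_j$. It is nondecreasing in $r$.

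**Lemma 8**
W.h.p. the following holds.

(a) $M\ge\ell^{-o(1)}$ at all nodes up to $s_0$, and at all nodes if $s_0$ does not exist.

(b) If $s$ has stage at least $j$, then $U(s,t)\ge(1-\omega)\beta_j(t-s)-\sqrt\delta$ for $t>s$.

(c) Let an interval lie in stage $j<J$, and let fewer than $\ell/\log^2\ell$ components be deep at each of its times. After the first $C\log\beta_j$ time units of this interval,

$$U(s,t)\le(1+C_3\omega)\beta_j(t-s)+C_3\omega,$$

where $C_3$ is an absolute constant.

Proof: (a) For a node $t\le s_0$ take $s$ from Corollary 1. On the pieces in $[s,t]$ one has $e\ge e_0/2$, and $g\le C(\psi+g'^2)$ gives $\langle g'^2\rangle\ge c$. Equation (8) for $g$ yields $U(s,t)\le C(1+t-s)$. In view of (7) this forces $t-s\le1$. Now apply Lemma 6.

(b) Use (8) for $g$, together with $e(t)\le e(s)+C\delta$. By (1), $\langle g''\rangle\ge K-Ce_0$ and $\langle g'^2\rangle\le2K(e_j+C\delta)$.

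(c) Let $w=w_0^3$, where $w_0$ is smooth and even and rises from 0 to 1 on $[\sqrt\omega,2\sqrt\omega]$. Let $\varphi(u)=\int_0^uwg'$, which is nonnegative. Then

$$\varphi''+c\varphi\le\tfrac12\beta_j\,wg'^2+C\beta_j^{-2}+C\,1_{\{|u|\ge u_2-\rho\}}. \tag{9}$$

To see this, distinguish three ranges. For $|u|\le2\sqrt\omega$ the left side is at most $Cw_0^2$, whereas $wg'^2\ge cw_0^3$. For $2\sqrt\omega\le|u|\le u_2-\rho$ the left side is negative near $\pm u_1$, and $|g'|\ge c$ elsewhere. For larger $|u|$ the left side is at most $C+g'^2$.

By (8), the averages $\langle Cg+wg'^2\rangle$ and $\langle Cg\rangle$ rise by at most $C\tau$ in time $\tau=\delta^{1/4}$. Hence (5) applies to their difference, and (b) gives

$$\int_s^t\beta\langle wg'^2\rangle\,dr\ge\tfrac23\beta_j\int_s^t\langle wg'^2\rangle\,dr-\delta^{1/5}(1+t-s).$$

Insert this and (9) into (8). By (4), $\langle\varphi\rangle\le C\beta_j^{-2}\le\omega e_j$ after time $C\log\beta_j$.

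Finally, $g'^2\ge2K(1-O(\omega))g-4K\varphi$ with an absolute constant. This is Taylor's formula for $|u|\le3\sqrt\omega$, and elsewhere $\varphi\ge g/2$. Thus $\langle g'^2\rangle\ge2K(1-O(\omega))e_j$. Since $e$ falls by at most $\omega e_j+C\delta$ during the stage, (8) for $g$ gives the claim. □

### 3.2 Leaving and Entering the Wrong Wells

Let $R_i=|X_i|$ and $V_i=\int\operatorname{sign}(X_i)\,dW_i$. By Lévy's theorem the $V_i$ are independent Brownian motions. Tanaka's formula and Lemma 3 show that, while $R_i\le u_2$,

$$dR_i\ge\sqrt2\,dV_i-\beta\,(g'(R_i)+C\delta)\,dr-\delta\,dr. \tag{10}$$

In this subsection the index $i$ is dropped, and time is measured from a stopping time not before $s_0$. Window $n$ is the interval $[n,n+1]$, and $j(n)$ is the stage of its starting time.

Divide the slope $[u_1+\rho,u_2-\rho]$ into intervals of length $l\le\rho/3$, numbered $h=1,\dots,h_*$ from right to left. Let $\gamma_h>0$ be the minimum of $-g'$ on interval $h$. The constants can be chosen so that $(1-2\omega)^2\sum_h\gamma_hl\ge B-\xi/2$.

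**Definition 2**
Window $n$ is *$j$-calm* if $\sqrt2\,(V(n+1)-V(n))\ge1-\frac12\beta_j\min_h\gamma_h$ and there are no times $n\le s_1<t_1\le s_2<\dots<t_{h_*}\le n+2$ with

$$-\sqrt2\,(V(t_h)-V(s_h))\ge(1-2\omega)\big(l+\beta_j\gamma_h(t_h-s_h)\big)\quad\text{for all }h.\qquad\square$$

**Lemma 9**
A window is $j$-calm with probability at least $e^{-\kappa_j}$, where $\kappa_j=e^{-\beta_j(B-\xi)}$. Suppose that a component is deep at some time in window $n_1$ and that every window $n\ge n_1$ starting before time $t$ is $j(n)$-calm. Then $R>u_1$ from that time until $t$.

Proof: For $\lambda\ge1$ let $Y(r)=-\sqrt2\,V(r)-\lambda r$, so that $e^{\lambda Y}$ is a martingale. Divide $[0,2]$ into cells of length $\lambda^{-2}$. A rise of $Y$ that starts in a given cell is at most the oscillation on that cell plus the maximal rise after its end. These two variables are independent. The first, multiplied by $\lambda$, has a bounded exponential moment, and the second exceeds $y$ with probability at most $e^{-\lambda y}$. Hence $Y$ rises by $y$ somewhere in $[0,2]$ with probability at most $C\lambda^2e^{-\lambda y}$.

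By the strong Markov property the second condition of Definition 2 fails with probability at most $(C\beta_j^2)^{h_*}e^{-\beta_j(B-\xi/2)}$. The first fails with probability at most $e^{-c\beta_j^2}$. For small $e_0$ the sum is at most $\kappa_j/2$.

By (10) and Lemma 8(b), a downward crossing of the whole slope within $[n_1,n_1+2]$ would produce the forbidden times. By the first condition, $R$ cannot spend all of window $n_1+1$ on the slope, for it would rise by at least one. So the component is deep again during that window. Induction completes the proof. □

**Lemma 10**
For every $j$ and every window there is an event, called a *$j$-kick*, that is increasing in the increments of $V$ in this window, depends on nothing else, and has probability at least $e^{-\beta_j(H+\xi)}$. If the estimates of Lemma 8(b) and (c) hold in the window, a $j$-kick makes the component deep at some time in it.

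Proof: Let the window start at time 0. Put

$$\gamma(y)=l+\max\{g'(u)_+:\ 0\le u\le u_2,\ |u-y|\le3l\}.$$

This function is Lipschitz continuous, and $\int_0^{u_2}\gamma\le H+\xi/2$ for small $l$. The solution of $\dot y=\beta_j\gamma(y)$ with $y(0)=0$ reaches $u_2$ at a time $t_*\le1/(l\beta_j)\le1$. A $j$-kick is the event

$$\sqrt2\,(V(t)-V(s))\ge2\,(y(t)-y(s))-l\qquad\text{for all }0\le s<t\le t_* .$$

It contains the tube $\{|\sqrt2\,(V-V(0))-2y|\le l/2\}$. By the Cameron–Martin formula and Jensen's inequality, the tube has probability at least

$$\tfrac12\exp\Big(-\int_0^{t_*}\dot y^2\,dr\Big)=\tfrac12\exp\Big(-\beta_j\int_0^{u_2}\gamma\Big).$$

Suppose that during a kick $y-R$ reaches $3l$. Choose $[s,t]$ on which it passes from $0$ to $3l$ and stays between these values. There $g'(R)\le\gamma(y)$. By Lemma 8, $U(s,r)$ differs from $\beta_j(r-s)$ by $O(\omega/l)$. Integration by parts therefore gives $\int_s^t\beta\gamma(y)\,dr\le y(t)-y(s)+l$ if $\omega$ is small.

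Now (10) yields $R(t)-R(s)\ge y(t)-y(s)-2l-o(1)$, a contradiction. Hence $R(t_*)\ge u_2-3l$. □

### 3.3 Proof of Theorem 1

The sequence $(j(n))$ is chosen adaptively, but it is nondecreasing, has length at most $\ell$, and takes at most $J+1$ values. So there are only $\exp(O(\log^2\ell))$ possible *schedules*. Call $\sum_n\kappa_{j(n)}$ the *weight* of a schedule.

Fix a stopping time, a set of components known at that time, and a schedule of weight at most $\sqrt{\log\ell}$. Calmness and kicks are increasing in the Brownian increments, and such events are nonnegatively correlated [15]. So a component is calm in all windows with probability at least $e^{-\sqrt{\log\ell}}=\ell^{-o(1)}$. This remains true conditionally on a $j$-kick in at least one window of a prescribed block of consecutive windows.

These events are independent for different components, and all expected counts below exceed $\ell^{0.9}$. By Chernoff's bound, w.h.p. every count is at least half of its mean. This holds simultaneously for all schedules, all blocks, all $j$, and the $O(\ell)$ stopping times used next.

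Nodes up to $s_0$ are covered by Lemma 8(a). Let $t>s_0$ be a node, and consider the windows that start at $s_0,s_0+1,\dots$ before $t$.

If their weight is at most $\sqrt{\log\ell}$, apply Lemma 9 to the $\ell^{1-o(1)}$ components that are deep at $s_0$. This gives $D(X(t))\ge\ell^{1-o(1)}$.

Otherwise choose $n_0$ such that the windows from $n_0$ on have weight between $\sqrt{\log\ell}-1$ and $\sqrt{\log\ell}$. Suppose that at least $\ell/\log^2\ell$ components are deep at some time in $[s_0+n_0,t]$. For each value of $n_0$ the first such time is a stopping time. Restarting the windows there does not increase the weight. Again $D(X(t))\ge\ell^{1-o(1)}$.

In the remaining case the hypothesis of Lemma 8(c) on deep components holds from $s_0+n_0$ on. Since $J=O(\log\log\ell)$, some stage $j$ contains the starting times of $n_*\ge1/\kappa_j$ of these windows. But $n_*\le2\ell^a\log\ell+1$, so that

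$$\beta_j(B-\xi)\le(a+o(1))\log\ell .$$

In particular $j<J$. As $1/\kappa_j$ is much larger than $\log\beta_j$, the estimates of Lemma 8 hold in a block of at least $n_*/2$ windows. A component receives a $j$-kick in this block with probability at least

$$1-\exp\big(-\tfrac12\kappa_j^{-1}e^{-\beta_j(H+\xi)}\big)\ge\tfrac14e^{-\beta_j(\Delta+2\xi)}\ge\ell^{-a(\Delta+2\xi)/(B-\xi)-o(1)} .$$

By Lemmas 9 and 10, every component that is kicked and calm lies outside the central well at time $t$. Since $\xi$ is arbitrarily small, the theorem follows. □

The exponent cannot be raised beyond $a=1$. Take Gaussian or spherical Student mutations with $\eta=1$. Since $\|\theta_k\|^2\le47\ell$, each offspring falls into the cube $\{|x_i|\le(K\ell)^{-1/2}\text{ for all }i\}$ with probability at least $e^{-C\ell\log\ell}$. On this cube $f<\Delta$. The optimal time is therefore $\exp(\ell^{1+o(1)})$.

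## 4 Search Times Under Nonspherical Mutations

### 4.1 Finite Moments Force Long Runs

Student, Laplace, and logistic variables can all be written as $\sqrt v\,N$ with independent factors [16]. The following theorem covers vectors with independent components of this form.

**Theorem 2**
Let $Z_i=\sqrt{v_i}\,N_i$, where the $v_i>0$ are i.i.d. with a fixed distribution, independent of $N$, and $\mathsf Ev_i^p<\infty$ for some $p>1$. Let $0<q<p$. Under every step size control, w.h.p. $D(\theta_k)\ge\ell^{1-o(1)}$ for all $k\le\ell^q$.

Proof: After rescaling this is Case I. Let $t$ be a node and take $s$ from Corollary 1. By Lemma 5, $t-s\le\log^3\ell$. It remains to show that the components counted by $M_s$ stay trapped.

Inequality (7) bounds $\beta$ only on average. To compensate for this, put $\beta_*=E_*^{-1/2}$ and define the deficit

$$\Lambda(r)=\max_{s\le r'\le r}\big[\beta_*(r-r')-U(r',r)\big].$$

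By (7), $0\le\Lambda\le C\sqrt{E_*}$. Moreover $\dot\Lambda=\beta_*-\tilde\beta$ almost everywhere, where $\tilde\beta=\beta$ on $\{\Lambda>0\}$ and $\tilde\beta=\beta_*$ on $\{\Lambda=0\}$. Thus $0\le\tilde\beta\le\beta$ almost everywhere, and $\int_s^t\tilde\beta\,dr\le\beta_*(t-s)$.

Choose $c_3>0$ with $-g'\ge2c_3$ on $[u_2-2\rho,u_2-\rho/2]$, and consider

$$\tilde M_r=\ell^{-1}\sum_im\big(|X_i(r)|+c_3\Lambda(r)\big).$$

For large $\ell$ one has $c_3\Lambda\le\rho$. By remark 3, selection contributes at least $v_im'\,(c_3\tilde\beta-C\delta)$ to the drift of a regular term. The shift contributes $c_3m'\,(\beta_*-\tilde\beta)$. Here $m$ and its derivatives are evaluated at the shifted argument. By remark 4, up to the errors of remarks 1 and 2, the drift of $\tilde M$ is at least

$$\langle m''+c_3\beta_*m'\rangle-C\delta(1+\beta_*+\tilde\beta).$$

Where $m''<0$ one has $m\ge1/2$. With $y$ the distance to $u_2-\rho/2$, it holds there that

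$$m''+c_3\beta_*m'\ge-Cy^{99}+c\beta_*y^{100}\ge-C\beta_*^{-99}.$$

Consequently $m''+c_3\beta_*m'\ge-(\log\ell)^{-4}m$ everywhere. Integrating from the time at which $\tilde M$ is maximal gives

$$\tilde M_t\ge(1-1/\log\ell)\max_r\tilde M_r-\delta\log^4\ell\ge M_s/2 .$$

Every component counted by $\tilde M_t$ has $|X_i(t)|>u_1$. Hence $D(X(t))\ge\ell M_s/2=\ell^{1-o(1)}$. □

For Laplace and logistic components all moments are finite, so no control achieves polynomial time.

### 4.2 A Matching Step Size Control

The upper bound is elementary. It follows the idea of [5, 6] of mutating single components on randomly chosen scales. The control uses no information about the run.

**Theorem 3**
Let the $Z_i$ be i.i.d. with a symmetric density that lies between two positive multiples of $|z|^{-1-\alpha}$ for large $|z|$, where $\alpha>0$. Put

$$A=\ell^{1/\alpha}\ \ (\alpha<2),\qquad A=\sqrt{\ell\log\ell}\ \ (\alpha=2),\qquad A=\sqrt\ell\ \ (\alpha>2).$$

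In each iteration draw $r$ uniformly from the powers of two in $[\ell^{-2},\ell]$, and set $\eta=c_4r/A$ with a small constant $c_4$. Then w.h.p. $f(\theta_k)<1/\ell$ after $O(A^\alpha\log^2\ell)$ iterations. For Cauchy components this is $O(\ell\log^2\ell)$.

Proof: Truncation at a large multiple of $A$ and Markov's inequality give $\mathsf P\{\|Z\|\le CA\}\ge1/2$. Let $x$ be the parent and suppose that $r\le|x_i|<2r$. Consider the event

$$|x_i+\eta Z_i|\le|x_i|/\sqrt K,\qquad\sum_{j\ne i}Z_j^2\le C^2A^2,\qquad\sum_{j\ne i}g'(x_j)Z_j\le0 .$$

By independence and symmetry it has probability at least $cA^{-\alpha}$ given $r$. On this event component $i$ gains at least $g(x_i)/2$ by (1). The other components lose at most $K(c_4Cr)^2/2\le g(x_i)/4$. The events for different $i$ are disjoint, since only component $i$ moves by more than $r/2$.

If $f(x)\ge1/\ell$, the components for which a suitable $r$ is available carry at least half of $f(x)$. The expected improvement is therefore at least $c\,f(x)/(A^\alpha\log\ell)$. Hence $\mathsf E[f(\theta_k);\,f(\theta_k)\ge1/\ell]$ decays geometrically at this rate, and Markov's inequality gives the claim. □

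**Corollary 2**
For independent Student components with $\alpha>0$ degrees of freedom, the optimal time to reach the global basin is $\ell^{\max\{1,\alpha/2\}+o(1)}$.

Proof: Theorem 3 gives the upper bound. The mixing variable $v=\alpha/\chi^2_\alpha$ has finite moments of all orders $p<\alpha/2$. For $\alpha>2$ the lower bound therefore follows from Theorem 2.

For $\alpha\le2$ notice that, during the first $\ell/2$ iterations, $\theta_k-\theta_0$ lies in a subspace of dimension at most $\ell/2$ that is independent of $\theta_0$. The squared distance of $\theta_0$ from this subspace has mean at least $4\ell$ and variance $O(\ell)$. Points of the global basin have $\|x\|^2<\ell$. So w.h.p. more than $\ell/2$ iterations are needed. □

## 5 Conclusions

On the Rastrigin function the two multivariate Cauchy distributions, which have identical marginals, lead to nearly linear and to essentially exponential search times. For independent Student components every finite moment beyond the second has a definite price: the exponent of the optimal time is half the tail index.

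These results confirm the advantage of nonspherical Cauchy mutations suggested in [1] and observed in [3]. Slow local convergence, however, cannot by itself explain this advantage, since Theorem 1 covers arbitrarily slow Gaussian schedules. What matters is the probability that a single component jumps as far as all the others move together. If the mutation distribution makes such jumps too rare, no success rule or self-adaptation of a scalar step size can make up for it.

The analysis is confined to the (1+1)-EA, to the axis-parallel Rastrigin function, and, in the lower bounds, to Gaussian mixtures. Populations, recombination, and covariance adaptation are not covered. It also remains open to prove, for a random start, that a rotation of the problem destroys the advantage of independent Cauchy components, as the experiments in [3] indicate.

## References

[1] G. Rudolph. Local convergence rates of simple evolutionary algorithms with Cauchy mutations. *IEEE Transactions on Evolutionary Computation*, 1(4):249–258, 1997.

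[2] X. Yao, Y. Liu, and G. Lin. Evolutionary programming made faster. *IEEE Transactions on Evolutionary Computation*, 3(2):82–102, 1999.

[3] N. Hansen, F. Gemperle, A. Auger, and P. Koumoutsakos. When do heavy-tail distributions help? In *Parallel Problem Solving from Nature, PPSN IX*, pages 62–71. Springer, 2006.

[4] J. de Nobel, D. Vermetten, H. Wang, A. V. Kononova, G. Rudolph, and T. Bäck. Abnormal mutations: Evolution strategies don't require Gaussianity. In *Proceedings of GECCO 2025*, pages 701–709. ACM, 2025.

[5] H. Mühlenbein and D. Schlierkamp-Voosen. Predictive models for the breeder genetic algorithm I. *Evolutionary Computation*, 1(1):25–49, 1993.

[6] R. Salomon. Re-evaluating genetic algorithm performance under coordinate rotation of benchmark functions. *BioSystems*, 39(3):263–278, 1996.

[7] J. Jägersküpper. *Probabilistic Analysis of Evolution Strategies Using Isotropic Mutations.* Dissertation, Universität Dortmund, 2006.

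[8] A. Omeradzic and H.-G. Beyer. Convergence properties of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function. In *Proceedings of FOGA 2023*. ACM, 2023.

[9] G. O. Roberts, A. Gelman, and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability*, 7(1):110–120, 1997.

[10] D. A. Huse and D. S. Fisher. Residual energies after slow cooling of disordered systems. *Physical Review Letters*, 57:2203–2206, 1986.

[11] O. Catoni. Rough large deviation estimates for simulated annealing: Application to exponential schedules. *Annals of Probability*, 20(3):1109–1146, 1992.

[12] I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: Exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.

[13] L. C. G. Rogers and D. Williams. *Diffusions, Markov Processes and Martingales, Vol. 2.* Cambridge University Press, 2nd edition, 2000.

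[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[15] D. Barbato. FKG inequality for Brownian motion and stochastic differential equations. *Electronic Communications in Probability*, 10:7–16, 2005.

[16] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, 36(1):99–102, 1974.
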